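# On the converse of Lyapunov convexity in optimal control: existence, value function and local minima

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study smooth fixed-endpoint control problems with a convex body as control set and with strongly accessible dynamics of at most linear growth. The endpoints are arbitrary, and so is an added smooth running cost depending on time and control. When the state is absent from the dynamics and the cost, four properties hold without convexity: minima exist, the value function is convex, local minima are global, and the normal maximum principle is sufficient. We prove the converse. If the cost does not involve the state, any one of these properties, required for all data, forces the dynamics to be independent of the state after a global time-dependent change of variables. For autonomous systems this means that Neustadt's existence theorem characterizes the systems that are linear in the state. For a general Lagrangian, existence together with any one of the other properties forces the state to disappear from both the dynamics and the cost, up to a null Lagrangian. In the calculus of variations each property is characterized separately, and a converse of the Cellina–Colombo theorem follows.

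**Key words.** Nonconvex optimal control, Lyapunov theorem, existence of minima, value function, local minima, Lie brackets.

## 1 Introduction and statement of the problem

Given $x_0,a\in\mathbb R^m$, let $(P(a))$ be the problem

$$\psi(a)\doteq\inf_{z\in K(a)}J(z),\qquad J(z)\doteq\int_0^1\big[L(t,x(t),z(t))+f_0(t,z(t))\big]dt. \tag{1.1}$$

Here $K(a)$ is the set of measurable controls $z:[0,1]\to Z$ whose trajectory,

$$\dot x(t)=g(t,x(t),z(t)),\qquad x(0)=x_0, \tag{1.2}$$

satisfies $x(1)=a$. The following assumptions are in force throughout.

- (H1) $Z\subseteq\mathbb R^n$ is compact and convex with nonempty interior, and $g,L,f_0$ are smooth ($C^\infty$).
- (H2) There is $c>0$ with $|g(t,x,z)|\le c(1+|x|)$ on $[0,1]\times\mathbb R^m\times Z$.
- (H3) The fields $\partial_t+g(t,x,z)\cdot\partial_x$, $z\in Z$, and their iterated brackets span $\mathbb R^{1+m}$ at each point of $[0,1]\times\mathbb R^m$.

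Assumption (H3) is the strong accessibility condition of [17]. For linear autonomous systems it is Kalman's rank condition.

If $g=g_0(t,z)$ and $L=0$, the state can be eliminated, and (1.1) becomes

$$\inf\Big\{\int_0^1f_0(t,z(t))dt:\ z(t)\in Z,\ \int_0^1g_0(t,z(t))dt=a-x_0\Big\}. \tag{1.3}$$

Flores-Bazán, Jourani and Mastroeni [6] studied (1.3) under much weaker hypotheses. They showed that it behaves like a convex problem whatever $f_0$ is. Its value function is convex, the Hamiltonian condition characterizes its solutions, and local minima are global under a constraint qualification. They also obtained existence results. Our purpose is to determine which problems involving the state behave in the same way.

Set $H(t,x,p,z)\doteq\langle p,g(t,x,z)\rangle-L(t,x,z)$. A control $z$ is a *normal extremal* if, for some solution of $\dot p=-H_x(t,x,p,z)$, the value $z(t)$ maximizes $H(t,x(t),p(t),\cdot)-f_0(t,\cdot)$ on $Z$ for a.e. $t$. We keep $g,L,Z$ fixed and consider four properties, each required **for all $x_0$, all $a$ and all smooth $f_0$**.

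- (E) $(P(a))$ has a solution whenever $K(a)\ne\emptyset$.
- (V) $\psi$ becomes convex after adding a $C^1$ function and composing with a $C^1$ diffeomorphism of $\mathbb R^m$. Both may depend on $x_0$ and $f_0$.
- (G) Every local minimum of $J$ on $K(a)$, for the $L^1$ distance, is global.
- (M) Every normal extremal in $K(a)$ solves $(P(a))$.

We say that $(g,L)$ is *of Lyapunov type* if there are smooth $\Psi(t,x)$, $S(t,x)$, $g_0(t,z)$ and $h(t,z)$, with each $\Psi(t,\cdot)$ a diffeomorphism of $\mathbb R^m$, such that for $z\in Z$

$$\Psi_t+\Psi_xg=g_0(t,z),\qquad L=S_t+\langle S_x,g\rangle+h(t,z). \tag{1.4}$$

Such a problem is (1.3) written in other variables. Our main results are the following.

- If $L=0$, each one of (E), (V), (G), (M) holds if and only if the problem is of Lyapunov type (Theorem 6.1). For autonomous $g$ this means that $\dot y=Ay+b(z)$ in suitable global coordinates (Corollary 6.2).
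- For arbitrary $L$, the problem is of Lyapunov type if and only if it has (E) and at least one of (V), (G), (M) (Theorem 6.3).
- If $g(t,x,z)=z$, then (E) holds if and only if $L$ is a concave function of $x$, up to a null Lagrangian and a function of $(t,z)$. Each of (V), (G), (M) holds if and only if the same is true with "convex" in place of "concave" (Theorem 6.4).

The dependence of $f_0$ on $t$ is used in the proofs. We make no claim about the smaller class of time-independent costs.

Existence without convexity for systems linear in the state is due to Neustadt [12]. Cellina and Colombo [4] allowed a concave state cost, and further classes appear in [2, 14]. Bang-bang theorems under commutation hypotheses were obtained in [11, 16], and [16] also contains counterexamples. For conditions excluding nonglobal local minima, see [6, 7] and, for terminal costs, [15]. These works give sufficient conditions or particular examples. We know of no earlier converse for any of the four properties.

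Two known ideas enter our proofs. The first is Krener's criterion that commuting brackets make a system linear [10], with global versions in [5]. The second is the transformation of Goh and Kelley from the theory of singular extremals [8, 9]. Beauchard and Marbach [3] iterate it to obtain quadratic obstructions to controllability at an equilibrium, for controls that are small in suitable Sobolev norms. We need an expansion of that kind for controls that jump between two fixed values. It is obtained by working at the first order at which a bracket does not vanish *identically*.

Section 2 collects the preliminaries. Section 3 proves the sufficient conditions and describes problems of Lyapunov type by means of a Lie algebra. Section 4 contains the expansion, and Section 5 uses it to construct costs violating the four properties. The characterizations are in Section 6, and examples are in Section 7.

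## 2 Notation and preliminaries

Vector fields are smooth and may depend on $t$. The bracket $[X,Y]\doteq Y'X-X'Y$ is taken at frozen time, the prime denoting the space derivative. The pull-back $\Phi^*Y\doteq(\Phi')^{-1}Y\circ\Phi$ preserves brackets. If $\Phi_t$ is the flow of $X$, then

$$\partial_t(\Phi_t^*Y)=\Phi_t^*(\partial_tY+[X,Y]). \tag{2.1}$$

We append the cost $L$ as a last state variable and set

$$X_z\doteq\big(g(\cdot,\cdot,z),L(\cdot,\cdot,z)\big),\qquad V\doteq\operatorname{span}\{X_u-X_v:\ u,v\in Z\},\qquad D_vY\doteq\partial_tY+[X_v,Y].$$

These fields on $\mathbb R^{m+1}$ do not depend on the last variable. By (H2), time-dependent convex combinations of the $X_z$ have global flows, and their trajectories from a given point stay in a fixed compact set.

The operator $D_v$ is a derivation of the bracket. Let $\mathcal G$ be the Lie algebra generated by the spaces $D_v^jV$, $j\ge0$. It does not depend on $v\in Z$. Since $D_vY$ is the space-time bracket of $\partial_t+X_v$ with $Y$, the algebra is preserved by time-dependent changes of variables. Let $\mathcal G_0$ be its projection on the first $m$ components. Then (H3) reads

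$$\{Y(t,x):\ Y\in\mathcal G_0\}=\mathbb R^m\quad\text{for all }(t,x). \tag{2.2}$$

A *relaxed control* is a measurable family $(\nu_t)$ of probability measures on $Z$. It acts in (1.1) and (1.2) by integration in $z$. We use the following facts from [18]. Relaxed controls form a weak* sequentially compact set in which ordinary controls are dense. Along weak* convergent sequences the costs converge, and the trajectories and adjoint arcs with given initial values converge uniformly.

**Theorem 2.1.** (Lyapunov; see [13]) *Let $I\subseteq[0,1]$ be an interval.*

(a) *If $F\in L^1(I,\mathbb R^l)$ and $\bar\theta:I\to[0,1]$ is measurable, then $\int_I\theta F=\int_I\bar\theta F$ for some measurable $\theta:I\to\{0,1\}$.*

(b) *If $F:[0,1]\times Z\to\mathbb R^l$ is continuous and $\nu$ is a relaxed control, then $\int_0^1F(t,z(t))dt=\int_0^1\int_ZF\,d\nu_t\,dt$ for some control $z$.*

The next lemma is a standard consequence of accessibility.

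**Lemma 2.2.** *Let $0\le t_1<1$, $x_1\in\mathbb R^m$ and $v\in\operatorname{int}Z$. There are a smooth $\zeta:[t_1,1]\to\operatorname{int}Z$, equal to $v$ near both ends, and $\varphi_1,\dots,\varphi_m\in C_c^\infty(]t_1,1[,\mathbb R^n)$ with the following property. If $F(x,\beta)$ is the state reached at time $1$ from $x(t_1)=x$ under the control $\zeta+\sum_i\beta_i\varphi_i$, then $F_\beta(x_1,0)$ is invertible.*

*Proof.* Use the control $v$ for a short time. Then, as in [11], compose the space-time flows of $m+1$ constant controls $z_0,\dots,z_m\in\operatorname{int}Z$, so that the differential with respect to the durations is invertible at some small positive durations. This is done inductively: by (H3), the available fields cannot all be tangent to a submanifold of dimension at most $m$. Finish with the control $v$.

Let $\tau_i$ be the time of the switch from $z_{i-1}$ to $z_i$, and let $M$ be the fundamental matrix of the linearized equation. Varying the $\tau_i$ with the total duration fixed shows that the vectors

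$$M(\tau_i)^{-1}\big[g(\tau_i,x(\tau_i),z_i)-g(\tau_i,x(\tau_i),z_{i-1})\big],\qquad i=1,\dots,m,$$

are independent. Let $\zeta$ be a mollification of this control, and let $\varphi_i$ be the part of $\dot\zeta$ supported near $\tau_i$. The vectors $\int M^{-1}g_z\varphi_i\,dt$, computed along $\zeta$, tend to those above as the mollification parameter tends to zero. $\square$

Consequently, for $x$ near $x_1$ there is $\beta$ with

$$F(x,\beta)=F(x_1,0),\qquad|\beta|\le C|x-x_1|,\qquad F_\beta(x,\beta)\text{ invertible}. \tag{2.3}$$

We refer to this as *correcting the control on $[t_1,1]$*. A corrected control is *regular*: along it, the only solution of $\dot p=-g_x^\top p$ with $g_z^\top p\equiv0$ is $p=0$. Indeed, $\langle p(1),F_{\beta_i}\rangle=\int\langle p,g_z\varphi_i\rangle dt$.

## 3 Sufficient conditions and problems of Lyapunov type

The four properties are unaffected by a change of variables $y=\Psi(t,x)$, and by subtracting $S_t+\langle S_x,g\rangle+h(t,z)$ from $L$. Here $h$ is absorbed into $f_0$, and adjoint arcs are related by $p=\Psi_x^\top\tilde p+S_x$.

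The next proposition is essentially known [4, 6, 7, 12]. We include its short proof.

**Proposition 3.1.** *Let $g=g_0(t,z)$ and $L=\ell(t,x)$.*

(a) *If every $\ell(t,\cdot)$ is concave, then* (E) *holds.*

(b) *If every $\ell(t,\cdot)$ is convex, then $\psi$ is convex and* (G), (M) *hold.*

*In particular, problems of Lyapunov type have all four properties.*

*Proof.* (a): Let $\nu$ solve the relaxed problem, with trajectory $\bar x$, and put $P(t)\doteq\int_t^1\ell_x(s,\bar x(s))ds$. By Theorem 2.1, some control $z$ gives the same integrals of $g_0$, $f_0$ and $\langle P,g_0\rangle$ as $\nu$. Then $z\in K(a)$, and

$$\int_0^1[\ell(t,x)-\ell(t,\bar x)]dt\le\int_0^1\langle\ell_x(t,\bar x),x-\bar x\rangle dt=\int_0^1\langle P,\dot x-\dot{\bar x}\rangle dt=0.$$

Hence $z$ is a solution.

(b): Let $z_0\in K(a_0)$, $z_1\in K(a_1)$ and $0<s<1$. Divide $[0,1]$ into $j$ equal intervals. In each of them choose a subset carrying the fraction $s$ of the integrals of

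$$1,\qquad g_0(t,z_1)-g_0(t,z_0),\qquad f_0(t,z_1)-f_0(t,z_0).$$

Let $z^j$ equal $z_1$ on these subsets and $z_0$ elsewhere. Then $z^j\in K((1-s)a_0+sa_1)$ and $\|z^j-z_0\|_1\le s\operatorname{diam}Z$. Its trajectory converges uniformly to the corresponding convex combination of the two trajectories. Thus

$$\limsup_jJ(z^j)\le(1-s)J(z_0)+sJ(z_1).$$

This proves the convexity of $\psi$. Taking $a_0=a_1$ and $s$ small proves (G).

If $\hat z\in K(a)$ is a normal extremal, then $\dot p=\ell_x(t,\hat x)$. For $z\in K(a)$ we get

$$J(z)-J(\hat z)\ge\int_0^1\big[\langle\dot p,x-\hat x\rangle+\langle p,\dot x-\dot{\hat x}\rangle\big]dt=0,$$

which is (M). $\square$

The first part of the next proof is a time-dependent version of the linearization arguments of [5, 10].

**Proposition 3.2.** *If $\mathcal G$ is abelian, then $(g,L)$ is of Lyapunov type.*

*Proof.* *The dynamics.* Write $g^z\doteq g(\cdot,\cdot,z)$. Fix $v\in Z$ and let $\Phi_t$ be the flow of $g^v$, with $\Phi_0=\mathrm{id}$. Set

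$$\mathcal A_t\doteq\{\Phi_t^*Y(t,\cdot):\ Y\in\mathcal G_0\}.$$

This is an abelian algebra of fields that span $\mathbb R^m$ at every point. The zero set of one of its elements is invariant under the local flows of the others, so it is both open and closed. Evaluation at any point is therefore an isomorphism of $\mathcal A_t$ onto $\mathbb R^m$.

Near a given time, choose $Y_1,\dots,Y_m\in\mathcal G_0$ whose pull-backs form a basis of $\mathcal A_t$. By (2.1),

$$\partial_t\Phi_t^*Y_i=\sum_jc_{ij}(t)\,\Phi_t^*Y_j,$$

with smooth coefficients that do not depend on $x$. Hence $\mathcal A_t$ does not depend on $t$.

Let $E_1,\dots,E_m$ be a basis of this algebra. The dual one-forms are closed, so there is a local diffeomorphism $\Theta:\mathbb R^m\to\mathbb R^m$ carrying the $E_i$ to the coordinate fields. Thus

$$\Theta'\,\Phi_t^*(g^z-g^v)=g_0(t,z),\qquad z\in Z,$$

with $g_0$ smooth and independent of $x$.

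We check that $\Theta$ is a global diffeomorphism. Equip $\mathbb R^m$ with the pull-back of the Euclidean metric by $\Theta$. The flow maps of $\Phi_t^*(g^z-g^v)$ are global diffeomorphisms. They change $\Theta$ by the constants $\int g_0(t,z)dt$, so they are isometries. By (2.2), the vectors $g_0(t,z)$ with $0<t<1$, $z\in Z$ span $\mathbb R^m$. Composing $m$ such flows over short time intervals shows that the orbits of the isometry group are open. The metric is therefore homogeneous, hence complete. It follows that the local isometry $\Theta$ is a covering of $\mathbb R^m$, hence a diffeomorphism. The map $\Psi(t,\cdot)\doteq\Theta\circ\Phi_t^{-1}$ satisfies the first identity in (1.4).

*The Lagrangian.* We may now assume $g=g_0(t,z)$ and $g_0(t,v)=0$. Subtract from $L$ the total derivative of $\int_0^tL(s,x,v)ds$. This is a change of the last variable, after which $X_v=0$ and $D_v=\partial_t$.

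The elements of $\mathcal G$ have the form $(\gamma(t),\lambda(t,x))$. Commutativity says that $\langle\lambda_x,\tilde\gamma\rangle=\langle\tilde\lambda_x,\gamma\rangle$ for any two of them. By (2.2), there is a smooth symmetric matrix $A(t,x)$ such that $\lambda_x=A\gamma$ for all elements. Applying this also to $(\dot\gamma,\lambda_t)\in\mathcal G$ gives $A_t\gamma=0$, so $A=A(x)$.

The columns of $A$ are gradients and $A$ is symmetric, so $A=S_{xx}$ for some smooth $S(x)$. Since $X_z\in\mathcal G$, the function $L-\langle S_x,g_0\rangle$ does not depend on $x$. This is the second identity in (1.4). $\square$

## 4 A second order expansion for switching controls

Let $v\in\operatorname{int}Z$, and let $u(t)$ be an affine function with values in $\operatorname{int}Z\setminus\{v\}$ for $t$ near $t_0\in\,]0,1[$. Set

$$G_0(t,\cdot)\doteq X_{u(t)}(t,\cdot)-X_v(t,\cdot),\qquad G_j\doteq D_v^jG_0,\qquad\mathbf e\doteq(0,\dots,0,1).$$

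Given an integer $k\ge0$ and $\xi\in\mathbb R^{m+1}$, we call $(v,u,k,t_0,\xi)$ a *test configuration* if

$$[G_i,G_j]=0\ \ (i+j\le2k),\qquad[Y,G_j]=0\ \ (Y\in V,\ j<k) \tag{4.1}$$

on $\mathbb R^{m+1}$ for all $t$ near $t_0$, and

$$\mathbf e,\ G_0(t_0,\xi),\dots,G_k(t_0,\xi)\ \text{ are linearly independent.} \tag{4.2}$$

We write $N\doteq[G_k,G_{k+1}]$. Condition (4.1) is automatic when $k=0$.

**Lemma 4.1.** *If $\mathcal G$ is not abelian, there is a test configuration with $N(t_0,\xi)\ne0$.*

*Proof.* Write $D=D_v$. Let $r$ be the least value of $i+j$ for which $[D^iY,D^j\tilde Y]\not\equiv0$ for some $Y,\tilde Y\in V$. Put $B(Y,\tilde Y)\doteq[Y,D^r\tilde Y]$. Applying $D$ to the vanishing brackets of order $r-1$ gives

$$[D^iY,D^j\tilde Y]=(-1)^iB(Y,\tilde Y)\quad(i+j=r),\qquad B(\tilde Y,Y)=(-1)^{r+1}B(Y,\tilde Y). \tag{4.3}$$

In particular $B\ne0$.

Since $[V,D^jV]=0$ for $j<r$, the operators $D_v^j$ with $j\le r$ act on $V$ independently of $v$. So $r$ and $B$ do not depend on $v$. All these identities extend to the derivatives of $X_z$ with respect to $z\in\operatorname{int}Z$, which are $C^\infty_{\rm loc}$ limits of elements of $V$.

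Let $k\doteq\lfloor r/2\rfloor$, $u(t)\doteq u_*+(t-t_*)b$ and $Y_s\doteq X_{u(s)}-X_v$. Then

$$G_j=\sum_{l=0}^j\binom jlD^{j-l}\partial_s^lY_s\Big|_{s=t}.$$

Thus $[G_i,G_j]=0$ for $i+j<r$, and $[Y,G_j]=0$ for $Y\in V$, $j<r$. For $i+j=r$ the bracket $[G_i,G_j]$ equals $(-1)^iB(Y_s,Y_s)|_{s=t}$, which vanishes when $r$ is even. This proves (4.1). We now choose $u_*,v,b,t_*$ so that $N\not\equiv0$.

*Case $r=2k+1$.* The form $B$ is symmetric. Write $X_u-X_{\tilde u}=(X_u-X_v)-(X_{\tilde u}-X_v)$ and polarize. This shows that $B(X_{u_*}-X_v,X_{u_*}-X_v)\not\equiv0$ for some $u_*,v\in\operatorname{int}Z$. With $b=0$, this field is $\pm N$.

*Case $r=2k$.* The form $B$ is skew-symmetric. Suppose that $B(X_u-X_v,\,b\cdot\partial_uX_u)\equiv0$ for all $u,v\in\operatorname{int}Z$ and all $b$. Subtracting these identities for two values of $v$ gives $B(V,b\cdot\partial_uX_u)=0$. Integrating in $u$ gives $B=0$, a contradiction. So this field is nonzero at some point with time $t_*\in\,]0,1[$, for some $u_*,v,b$. By (4.3), at $s=t=t_*$,

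$$\begin{aligned}N&=[D^kY_s,D^{k+1}Y_s]+(k+1)[D^kY_s,D^k\partial_sY_s]+k[D^{k-1}\partial_sY_s,D^{k+1}Y_s]\\&=[D^kY_s,D^{k+1}Y_s]+(-1)^k(2k+1)B(Y_s,\partial_sY_s).\end{aligned}$$

The first term does not depend on $b$ and the last is linear in $b$. After rescaling $b$, we have $N\not\equiv0$.

In both cases $u_*\ne v$. Let $\mathcal O$ be any nonempty open set on which $N\ne0$ and $u(t)\in\operatorname{int}Z\setminus\{v\}$. Let $l\le k+1$ be maximal such that $\mathbf e,G_0,\dots,G_{l-1}$ are independent at some point of $\mathcal O$.

Suppose $l\le k$. Near that point, $G_l$ is a combination of these fields with smooth coefficients. As $D\mathbf e=0$, the set of such combinations is invariant under $D$, so it contains $G_k$ and $G_{k+1}$. By (4.1), the fields $\mathbf e,G_0,\dots,G_{l-1}$ commute with one another and with $G_k,G_{k+1}$. The coefficients of $G_k$ and $G_{k+1}$ are therefore constant along these fields. This gives $N=0$, a contradiction. Hence (4.2) holds at some point of $\mathcal O$. $\square$

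Fix a test configuration. Let $I\doteq[t_0,t_1]$, where $T\doteq t_1-t_0$ is small. Take a nonzero $\bar\theta\in C_c^\infty(\operatorname{int}I)$ with $0\le\bar\theta\le\frac12$, and a smooth $\zeta:[0,1]\to\operatorname{int}Z$ equal to $v$ near $I$. The relaxed control $(1-\bar\theta)\delta_\zeta+\bar\theta\delta_u$ generates the field

$$\bar X\doteq X_{\zeta(t)}+\bar\theta(t)G_0.$$

Let $\Phi_t$ be its flow, with $\Phi_{t_0}=\mathrm{id}$, and write $\widetilde Y\doteq\Phi_t^*Y$ from now on.

To any control $z$ we attach the following objects.

- $\theta(t)=1$ if $t\in I$ and $|z(t)-u(t)|<|z(t)-v|$; otherwise $\theta(t)=0$.
- $z^\circ\doteq\theta u+(1-\theta)\zeta$ and $d\doteq|z-z^\circ|$.
- On $I$, $w_{-1}\doteq\theta-\bar\theta$ and $w_j(t)\doteq\int_{t_0}^tw_{j-1}$. We put $w\doteq w_k$ and $\mu\doteq\sum_{j=0}^k|w_j(t_1)|$.
- $y(t)$ is the image under $\Phi_t^{-1}$ of the trajectory of $X_{z(t)}$ starting from $\Phi_0(\xi)$.

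With $R\doteq X_z-X_{z^\circ}$, we have

$$\dot y=(\theta-\bar\theta)\widetilde G_0(t,y)+\widetilde R(t,y),\qquad y(0)=\xi. \tag{4.4}$$

The first order term of $y(1)-\xi$ is

$$\Lambda(z)\doteq\int_0^1\big[(\theta-\bar\theta)\widetilde G_0+\widetilde R\big](t,\xi)\,dt=\int_0^1\Phi_t^*(X_{z(t)}-\bar X)(\xi)\,dt.$$

Below, $c$ and the constants implied by $O(\cdot)$ depend only on $g,L,Z$ and the test configuration. The constants $C$ may also depend on $T,\bar\theta,\zeta$. None depends on $z$.

**Lemma 4.2.** *If $T$ is sufficiently small, independently of $\bar\theta$ and $\zeta$, then every control $z$ satisfies*

$$\Big|y(1)-\xi-\sum_{j=0}^k(-1)^jw_j(t_1)G_j(t_0,\xi)\Big|\le c\,(T\mu+\|w\|_1)+C\|d\|_1, \tag{4.5}$$

$$\Big|y(1)-\xi-\Lambda(z)+\tfrac12\|w\|_2^2\,N(t_0,\xi)\Big|\le c\,(T\|w\|_2^2+\mu^2)+C\|d\|_2^2. \tag{4.6}$$

*Proof.* Choose $C_0\ge1$ such that $\widetilde R$ and $\widetilde R'$ are bounded by $C_0d(t)$ on a ball containing all the curves $y$. The left-hand sides above are bounded. So, by enlarging $C$, we may assume $C_0\|d\|_1\le T$. Set

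$$\delta\doteq\|w\|_1+C_0\|d\|_1,\qquad\text{so that}\quad\delta^2\le2T\|w\|_2^2+C\|d\|_2^2.$$

Before $t_0$, equation (4.4) gives $|y-\xi|\le C_0\|d\|_1$ and

$$y(t_0)-\xi=\int_0^{t_0}\widetilde R(t,\xi)dt+O(\delta^2). \tag{4.7}$$

On $I$, the space derivatives of $\bar X$ are locally bounded independently of $\bar\theta$ and $\zeta$. On the unit ball about $\xi$ we therefore have $\Phi_t-\mathrm{id}=O(T)$ and $\widetilde R=O(d)$, together with any fixed number of space derivatives. Also $y-\xi=O(T)$ on $I$, and $|w_j|\le T$ for $j\ge0$.

By (2.1) and (4.1), $\partial_t\widetilde G_j=\widetilde G_{j+1}$ on $I$ for $j\le k$. Hence the field

$$W\doteq\sum_{j=0}^k(-1)^jw_j(t)\widetilde G_j\qquad\text{satisfies}\qquad\partial_tW=(\theta-\bar\theta)\widetilde G_0+(-1)^kw\,\widetilde G_{k+1}. \tag{4.8}$$

For frozen $t$, let $e^{sW}$ be the flow of $W$ and put $P_s\doteq(e^{sW})^*$. These are defined near $\xi$ for $|s|\le1$, and $\partial_sP_sY=P_s[W,Y]$. By (4.1),

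$$[W,\widetilde G_0]=0,\qquad[W,\widetilde G_{k+1}]=(-1)^kw\,\widetilde N,\qquad[W,\widetilde R]=(-1)^kw\,[\widetilde G_k,\widetilde R]. \tag{4.9}$$

Define the Lipschitz curve $\eta$ on $I$ by $y=e^W(\eta)$. Variation of constants gives $\partial_te^W=(e^W)'\int_0^1P_s\partial_tW\,ds$. Using (4.4), (4.8) and (4.9), and evaluating all fields at $(t,\eta)$, we obtain

$$\begin{aligned}\dot\eta&=P_1\big((\theta-\bar\theta)\widetilde G_0+\widetilde R\big)-\int_0^1P_s\partial_tW\,ds\\&=\widetilde R-(-1)^kw\,\widetilde G_{k+1}-w^2\int_0^1(1-s)P_s\widetilde N\,ds+O(|w|d).\end{aligned}$$

In particular $\dot\eta=O(|w|+d)$. Since $\eta(t_0)=y(t_0)$, it follows that $\eta-\xi=O(\delta)$. Moreover $P_s\widetilde N(t,\eta)=N(t_0,\xi)+O(T)$. Integration yields

$$\begin{aligned}\eta(t_1)-y(t_0)={}&\int_I\big[\widetilde R-(-1)^kw\,\widetilde G_{k+1}\big](t,\xi)dt-\tfrac12\|w\|_2^2N(t_0,\xi)\\&+O\big(\delta^2+T\|w\|_2^2+\|w\|_2\|d\|_2\big).\end{aligned} \tag{4.10}$$

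At time $t_1$ we have $W=O(\mu)$ in $C^1$, so

$$y(t_1)-\eta(t_1)=W(t_1,\xi)+O(\mu^2+\mu\delta). \tag{4.11}$$

After $t_1$ we have $y-\xi=O(\mu+\delta)$, whence

$$y(1)-y(t_1)=\int_{t_1}^1\widetilde R(t,\xi)dt+O(\mu\delta+\delta^2). \tag{4.12}$$

Add (4.7), (4.10), (4.11) and (4.12). By (4.8), the linear terms sum to $\Lambda(z)$. Since $\|w\|_2\|d\|_2\le T\|w\|_2^2+T^{-1}\|d\|_2^2$, this gives (4.6).

Finally, $\mu=O(T)$, so the same estimates give $y(1)-\xi=W(t_1,\xi)+O(\delta+T\mu)$. As $\widetilde G_j(t_1,\xi)=G_j(t_0,\xi)+O(T)$, (4.5) follows. $\square$

## 5 Problems without minima, and local minima that are not global

We call $\hat z\in K(a)$ a *strict strong local minimum* if $J(z)>J(\hat z)$ for every other $z\in K(a)$ whose trajectory is sufficiently close to that of $\hat z$ in the uniform norm. By Gronwall's inequality, it is then a local minimum in $L^1$.

**Theorem 5.1.** *Given a test configuration and $q\in\mathbb R^m$, let $\alpha\doteq\langle(q,-1),N(t_0,\xi)\rangle$. If $\alpha\neq0$, there are $x_0$ and $a\in\operatorname{int}(\operatorname{dom}\psi)$ for which the following hold.*

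(a) *If $\alpha>0$, then $(P(a))$ has no solution for some smooth $f_0$.*

(b) *If $\alpha<0$, then for some smooth $f_0$ there is a smooth normal extremal that is a strict strong local minimum of $(P(a))$ and is not a solution.*

(c) *If $\alpha<0$, then for some smooth $f_0$ no $C^1$ function $\phi\le\psi$ satisfies $\phi(a)=\psi(a)$.*

*Thus* (E) *fails when $\alpha>0$, and* (V), (G), (M) *all fail when $\alpha<0$. If $g$ and $L$ are affine in $z$, the costs in* (b) *and* (c) *can be taken strongly convex in $z$ on $Z$.*

*Proof.* We fix a small $T$, and then $\bar\theta$. Let $\bar x(t)$ consist of the first $m$ components of $\Phi_t(\xi)$. Take $\zeta=v$ on $[0,t_1]$. On $[t_1,1]$ take $\zeta$ from Lemma 2.2, with $x_1=\bar x(t_1)$. Set $x_0\doteq\bar x(0)$ and $a\doteq\bar x(1)$. Define $\bar p$ by

$$(\bar p(t),-1)=\Phi_t'(\xi)^{-\top}(q,-1).$$

This is the adjoint arc of the relaxed reference control with $\bar p(t_0)=q$.

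For any pair of smooth arcs $(\hat x,\hat p)$, put

$$f_{\hat x,\hat p}(t,z)\doteq H(t,\hat x(t),\hat p(t),z)-\langle\hat p(t),\dot{\hat x}(t)\rangle,$$

and let $\mathcal E_{\hat x,\hat p}$ be the functional $J$ with $f_0=f_{\hat x,\hat p}$.

Let $z\in K(a)$. Then $y(1)-\xi=\sigma\mathbf e$, where $\sigma$ is the difference between the integrals of $L$ along $z$ and along the reference control. Consequently

$$\mathcal E_{\bar x,\bar p}(z)=\big\langle(q,-1),\ \Lambda(z)-(y(1)-\xi)\big\rangle.$$

For small $T$, (4.2) and (4.5) give $\mu\le c\|w\|_1+C\|d\|_1$. Hence $\mu^2\le cT\|w\|_2^2+C\|d\|_2^2$. So, if $T$ was chosen small enough, (4.6) yields

$$\Big|\mathcal E_{\bar x,\bar p}(z)-\frac\alpha2\|w\|_2^2\Big|\le\frac{|\alpha|}4\|w\|_2^2+C\|d\|_2^2\qquad\text{for all }z\in K(a). \tag{5.1}$$

Note that $w\not\equiv0$, because $\theta$ takes only the values $0$ and $1$, and $\bar\theta$ does not.

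Next we construct elements of $K(a)$. Let $I'\subset\operatorname{int}I$ be a compact interval containing $\operatorname{supp}\bar\theta$, and divide it into $j$ equal parts. By Theorem 2.1 there is $\theta_j:I'\to\{0,1\}$ such that, on each part, $\theta_j-\bar\theta$ is orthogonal to $1,t,\dots,t^k$ and to the components of $\widetilde G_0(t,\xi)$. Extend $\theta_j$ by zero. Then $\theta_j\to\bar\theta$ weakly*, and the corresponding functions $w=w^{(j)}$ tend to zero uniformly.

For the control $\theta_ju+(1-\theta_j)\zeta$ we have $d=0$, $\mu=0$ and $\Lambda=0$. By (4.6),

$$|y(t_1)-\xi|=|y(1)-\xi|\le c\|w^{(j)}\|_2^2.$$

For large $j$, correct this control on $[t_1,1]$. By (2.3) we obtain

$$z_j\in K(a),\qquad\|d_j\|_2\le C\|w^{(j)}\|_2^2. \tag{5.2}$$

The invertibility of $F_\beta$ also shows that $a\in\operatorname{int}(\operatorname{dom}\psi)$. By (5.1) and (5.2), $\mathcal E_{\bar x,\bar p}(z_j)$ tends to zero and has the sign of $\alpha$ for large $j$.

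(a): Take a smooth $\chi\ge0$ with $\chi=0$ on $I'$ and $\chi=1$ outside $I$. Set

$$\pi(t,z)\doteq|z-\zeta(t)|^2\big(|z-u(t)|^2+\chi(t)\big),\qquad f_0\doteq f_{\bar x,\bar p}+\lambda\pi.$$

Since $u\ne v$ on $I$, the function $\pi(t,z(t))$ dominates a fixed positive multiple of $d(t)^2$. For large $\lambda$, (5.1) gives

$$J(z)\ge\frac\alpha4\|w\|_2^2>0\qquad\text{for all }z\in K(a).$$

On the other hand, $\pi(t,z_j(t))$ vanishes on $[0,t_1]$ and tends to zero uniformly on $[t_1,1]$. So $J(z_j)\to0$. The infimum is zero and is not attained.

(b): Fix $z^*=z_{j_0}$ with $\mathcal E_{\bar x,\bar p}(z^*)<0$. Choose $\hat\theta_j\in C_c^\infty(\operatorname{int}I)$ with values in $[0,1]$ and $\|\hat\theta_j-\theta_j\|_1\to0$. Correct $\hat\theta_ju+(1-\hat\theta_j)\zeta$ on $[t_1,1]$. For large $j$ this gives smooth regular controls $\hat z_j\in K(a)$ with values in $\operatorname{int}Z$, and they converge to the relaxed reference control.

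Their trajectories $\hat x_j$, and their adjoint arcs $\hat p_j$ with $\hat p_j(t_0)=q$, converge uniformly to $\bar x$ and $\bar p$. Also $\dot{\hat x}_j\to\dot{\bar x}$ weakly*. Thus $\mathcal E_{\hat x_j,\hat p_j}(z^*)<0$ for large $j$. Fix such a $j$, drop the index, and write $\mathcal E\doteq\mathcal E_{\hat x,\hat p}$.

For $z\in K(a)$, the integral of $\frac d{dt}\langle\hat p,x-\hat x\rangle$ vanishes. Therefore

$$\mathcal E(z)=-\int_0^1\big[H(t,x,\hat p,z)-H(t,\hat x,\hat p,z)-\langle H_x(t,\hat x,\hat p,\hat z),x-\hat x\rangle\big]dt.$$

Put $s\doteq\|z-\hat z\|_1$ and $\Delta\doteq\|x-\hat x\|_\infty$. By Gronwall's inequality and Taylor's formula, there is $C_1>0$ with

$$\Delta\le C_1s,\qquad|\mathcal E(z)|\le C_1\Delta s.$$

Choose $\lambda_0>0$ with $\mathcal E(z^*)+\lambda_0\|z^*-\hat z\|_1<0$. Set

$$\varepsilon\doteq\frac{\lambda_0}{8C_1^2},\qquad\rho(s)\doteq\sqrt{\varepsilon^2+s^2}-\varepsilon,\qquad f^\lambda(t,z)\doteq f_{\hat x,\hat p}(t,z)+\lambda\rho(|z-\hat z(t)|).$$

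For $\lambda\ge\lambda_0$, let $J^\lambda$ be the functional with the smooth cost $f_0=f^\lambda$. Then $J^\lambda(\hat z)=0$, and $\hat z$ is a normal extremal. Since $\rho(s)\le s$, we have $J^{\lambda_0}(z^*)<0$.

The function $\rho$ is convex and $\rho(s)\ge s^2/(s+2\varepsilon)$. By Jensen's inequality and $\Delta\le C_1s$,

$$J^\lambda(z)\ge s\Big(\frac{\lambda s}{s+2\varepsilon}-C_1\Delta\Big),\qquad\frac s{s+2\varepsilon}\ge\frac\Delta{\Delta+2C_1\varepsilon}.$$

Hence

$$J^\lambda(z)>0\quad\text{if }z\in K(a),\ z\ne\hat z,\ \Delta\le\frac\lambda{2C_1}. \tag{5.3}$$

This proves (b), with $f_0=f^{\lambda_0}$.

(c): The quantity $\Delta$ is bounded, so by (5.3) $\hat z$ is a solution for large $\lambda$. Let $\lambda_*$ be the least $\lambda\ge\lambda_0$ for which it is a solution. Then $\lambda_*>\lambda_0$. Take $f_0=f^{\lambda_*}$, so that $\psi(a)=0$.

For $\lambda_i\uparrow\lambda_*$ there are controls in $K(a)$ with $J^{\lambda_i}<0$. By (5.3) they have $\Delta>\lambda_0/(2C_1)$. A subsequence converges to a relaxed control $\nu$ whose trajectory $x$ satisfies

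$$x\ne\hat x,\qquad x(1)=a,\qquad J(\nu)\le0.$$

Suppose that $\phi\le\psi$ is $C^1$ and $\phi(a)=0$. By density, $J-\phi(x(1))\ge0$ for all relaxed controls. Both $\nu$ and $\hat z$ minimize this functional, which has no endpoint constraint. Differentiating along segments of relaxed controls shows that both satisfy the maximum condition, with adjoint arcs ending at $\nabla\phi(a)$.

Let $p_1$ be that arc for $\hat z$. As $\hat z(t)\in\operatorname{int}Z$, the maximum condition gives $g_z^\top(p_1-\hat p)\equiv0$. Regularity implies $p_1=\hat p$.

Let $p$ be the arc for $\nu$. We now know that $(x,p)(1)=(\hat x,\hat p)(1)$. For a.e. $t$, $\nu_t$-almost every $z$ maximizes $H(t,x,p,\cdot)-f_0(t,\cdot)$. Comparing with $\hat z(t)$ gives

$$\begin{aligned}\lambda_*\rho(|z-\hat z|)&\le\big[H(t,x,p,z)-H(t,\hat x,\hat p,z)\big]-\big[H(t,x,p,\hat z)-H(t,\hat x,\hat p,\hat z)\big]\\&\le C\big(|x-\hat x|+|p-\hat p|\big)|z-\hat z|.\end{aligned}$$

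On bounded sets $\rho(s)$ dominates a positive multiple of $s^2$. So $|z-\hat z|\le C(|x-\hat x|+|p-\hat p|)$. The state and adjoint equations now give

$$|\dot x-\dot{\hat x}|+|\dot p-\dot{\hat p}|\le C\big(|x-\hat x|+|p-\hat p|\big).$$

Gronwall's inequality, applied backwards from $t=1$, yields $x=\hat x$. This contradiction proves (c).

Property (V) would provide such a $\phi$, because a proper convex function has a subgradient at each interior point of its domain. So (V) fails. The last assertion of the theorem follows from the formula for $f^\lambda$. $\square$

## 6 Characterizations of the four properties

**Theorem 6.1.** *Assume* (H1)–(H3) *and $L=0$. The following assertions are equivalent:*

(a) *the problem is of Lyapunov type;*

(b) *property* (E);

(c) *property* (V);

(d) *property* (G);

(e) *property* (M);

(f) *the Lie algebra $\mathcal G$ is abelian.*

*Proof.* By Proposition 3.2, (f) implies (a). By Proposition 3.1, (a) implies (b)–(e).

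If (f) fails, Lemma 4.1 gives a test configuration with $N(t_0,\xi)\ne0$. Since $L=0$, the last component of this vector is zero. Thus $\alpha$ takes both signs as $q$ varies, and Theorem 5.1 shows that (b)–(e) all fail. $\square$

We obtain the converse of Neustadt's theorem.

**Corollary 6.2.** *Assume* (H1)–(H3), *$L=0$ and $g=g(x,z)$. Then each of* (E), (V), (G), (M) *holds if and only if a smooth diffeomorphism of $\mathbb R^m$ transforms the system into*

$$\dot y=Ay+b(z),\qquad z\in Z,$$

*with a constant matrix $A$.*

*Proof.* Such a system is of Lyapunov type, by the change of variables $e^{-tA}y$.

Conversely, let $\mathcal G$ be abelian. Its elements do not depend on $t$, so $\mathcal A_0=\mathcal G_0$ in the proof of Proposition 3.2. In the coordinates $y=\Theta(x)$, the algebra $\mathcal G_0$ consists of the constant fields. Thus $g^z-g^v$ is constant in $y$. Also $[g^v,\mathcal G_0]\subseteq\mathcal G_0$, so $g^v$ is affine. $\square$

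We turn to costs that involve the state.

**Theorem 6.3.** *Assume* (H1)–(H3). *The following assertions are equivalent:*

(a) *$(g,L)$ is of Lyapunov type;*

(b) (E) *holds, together with at least one of* (V), (G), (M);

(c) *$\mathcal G$ is abelian.*

*Proof.* Propositions 3.2 and 3.1 give (c) $\Rightarrow$ (a) $\Rightarrow$ (b).

If (c) fails, take the configuration of Lemma 4.1. Since $N(t_0,\xi)\ne0$, some $q$ gives $\alpha\ne0$. By Theorem 5.1, either (E) fails or all of (V), (G), (M) fail. $\square$

In the calculus of variations the two signs of $\alpha$ can be separated completely. Part (a) of the next theorem is a converse of the result of Cellina and Colombo [4].

**Theorem 6.4.** *Assume* (H1), *$m=n$ and $g(t,x,z)=z$. Consider representations*

$$L(t,x,z)=S_t(t,x)+\langle S_x(t,x),z\rangle+h(t,z)+\ell(t,x),\qquad z\in Z, \tag{6.1}$$

*with smooth $S,h,\ell$.*

(a) (E) *holds if and only if* (6.1) *holds with every $\ell(t,\cdot)$ concave.*

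(b) *Each of* (V), (G), (M) *holds if and only if* (6.1) *holds with every $\ell(t,\cdot)$ convex.*

*Proof.* Here (H2) and (H3) are automatic, and sufficiency follows from Proposition 3.1.

For necessity take $k=0$ and $u(t)=u+(t-t_0)b$, with $u\ne v$ in $\operatorname{int}Z$. This is a test configuration for all $b$, all $\xi$ and all $t_0\in\,]0,1[$. With $\Gamma(t,x)\doteq L(t,x,u(t))-L(t,x,v)$,

$$G_0=(u(t)-v,\ \Gamma),\qquad G_1=\big(b,\ \Gamma_t+\langle\Gamma_x,v\rangle-\langle L_x(t,x,v),u(t)-v\rangle\big).$$

The first $m$ components of $N=[G_0,G_1]$ vanish. Omitting the arguments $(t_0,x)$, we find

$$\alpha=\alpha_0+\sum_ib_i\Big[L_{x_i}(u)-L_{x_i}(v)-\sum_jL_{z_ix_j}(u)(u_j-v_j)\Big],$$

where $\alpha_0$ does not depend on $b$.

By Theorem 5.1, (E) forces $\alpha\le0$ for all these choices, and each of (V), (G), (M) forces $\alpha\ge0$. In either case the coefficient of every $b_i$ vanishes. Differentiating it in $v_j$ gives

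$$L_{x_iz_j}(t,x,v)=L_{z_ix_j}(t,x,u),$$

and by continuity this holds for all $u,v\in Z$ and all $(t,x)$. So the mixed Hessian is symmetric and does not depend on $z$.

Fix $v_0\in Z$. Then $L_z(t,x,v_0)=S_x(t,x)$ for some smooth $S$. The function $L-S_t-\langle S_x,z\rangle$ has zero mixed derivatives, which proves (6.1).

We may now replace $L$ by $\ell$. In that case $\alpha=\langle\ell_{xx}(t_0,x)(u-v),u-v\rangle$. The vector $u-v$ can point in any direction, so the sign conditions on $\alpha$ give concavity in (a) and convexity in (b). $\square$

**Remark 6.5.** If $g$ and $L$ are real analytic, Theorems 6.1 and 6.3 remain true when the properties are required for one fixed initial point $x_0$ only.

Indeed, in Lemma 4.1 the value $v$ is chosen before the point $(t_0,\xi)$. The nonzero value of $B$ used there is an analytic field, so this point can be taken in any prescribed nonempty open set. By Lemma 2.2 with $t_1=0$, an open set of points $(t_0,x)$ is reached from $(0,x_0)$ by smooth controls with values in $\operatorname{int}Z$ that equal $v$ near $t_0$. In the proof of Theorem 5.1, use such a control as $\zeta$ on $[0,t_0]$.

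## 7 Examples

In the three examples below, $L=0$.

**Example 7.1.** Consider the scalar equation

$$x^{(k+1)}=\phi(x)+z,\qquad|z|\le1,$$

with $\phi$ smooth and of at most linear growth. Write it as a system in $\mathbb R^{k+1}$ and take $u-v=1$. Then

$$G_j=(-1)^je_{k+1-j}\ \ (j\le k),\qquad G_{k+1}=(-1)^{k+1}\phi'(x_1)e_{k+1},\qquad N=-\phi''(x_1)e_{k+1}.$$

So (H3) holds, and each of the four properties holds if and only if $\phi$ is affine. The controlled pendulum has none of them, although a feedback makes it linear.

By induction, $G_{k+i}$ depends only on $x_1,\dots,x_i$ for $1\le i\le k$. Hence $[G_0,G_j]=0$ for $j\le2k$, and so all brackets of order at most $2k$ vanish. This shows that Lemma 4.2 is needed for every $k$.

**Example 7.2.** For the Heisenberg system

$$\dot x_1=z_1,\qquad\dot x_2=z_2,\qquad\dot x_3=x_1z_2-x_2z_1,\qquad|z|\le1,$$

the algebra $\mathcal G$ is not abelian, so all four properties fail. If $u$ is constant, however, $G_1$ is central and $G_2=0$. No pair of constant control values gives $N\ne0$. This is why $u$ is allowed to move in Lemma 4.1.

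**Example 7.3.** Assumption (H3) cannot be dropped from Theorem 6.1. Let

$$\dot x=z\,\big(b_1(t)+b_2(t)x\big),\qquad|z|\le1,$$

where $b_1$ and $b_2$ are nonzero smooth functions supported in $]0,\frac12[$ and $]\frac12,1[$ respectively. The final state depends on the control only through $\int b_1z$ and $\int b_2z$. So (E) follows from Theorem 2.1, applied to a relaxed solution.

If (1.4) held, the choice $z=0$ would show that $\Psi_x$ does not depend on $t$. Then both $\Psi_x$ and $x\Psi_x$ would be constant, which is impossible for a diffeomorphism.
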